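\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ch}{\mathcal{C}}

\allowdisplaybreaks
\begin{document}
\title{Network Conditions for Self-Triggered Vector Synchronization with Scalar Parameters That Come to Rest}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many free coordinates of a formation can be synchronized through one-dimensional parameters. The network is fixed and known, the parameters are exact real numbers, and the agents share a time index but sample at self-chosen instants with bounded gaps. Every agreed value in $\R^n$ must admit a rest state, with constant parameters, that depends continuously on it. For strongly connected networks of point-to-point links, we prove a necessary and sufficient condition over all nonlinear, dynamic and time-varying protocols: the network must consist of $(n+1)$-edge-connected pieces, joined recursively across cuts of exactly $n$ links. For arbitrary channels, including broadcast, we prove two exact conditions for exponential convergence. One covers Lipschitz protocols on strongly connected networks. The other covers time-invariant $C^1$ protocols and extends the spanning tree condition to dimension $n$. Nonlinear parameters can synchronize almost twice as many coordinates as linear ones, but beyond the linear limit no Lipschitz protocol converges exponentially. For broadcast without a rate requirement, only upper and lower bounds are obtained.
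\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{ormations} of mobile robots, marine vessels and aircraft are multi-agent systems (MASs) whose members often have much more state than they can afford to transmit. A standard remedy splits cooperation into a geometric task, in which each agent follows a parameterized reference, and a dynamic task, in which the parameters are synchronized \cite{skjetne}. Distributed model predictive control (DMPC) suits this division because it handles the constraints of each agent locally.

Triggered sampling reduces the traffic further. In \cite{qin}, an event-triggered DMPC scheme couples the agents only through one-dimensional synchronization parameters. In \cite{chen}, Chen develops a self-triggered scheme in which each agent chooses its sampling instants from its own information. In both works the formation has a single free coordinate, its progress along prescribed paths. If the agents must also agree on a position, a heading or a scale, it is no longer clear that scalar interaction can replace full-state interaction.

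A scalar consensus variable requires a rooted spanning tree \cite{ren}. A vector can be sent through a scalar channel by cycling through its coordinates or, more generally, by a persistently exciting projection \cite{wang}. Such messages in general keep changing after agreement, whereas a triggered scheme should then have nothing new to send. Constant linear projections do come to rest, and on point-to-point links they determine agreement in $\R^n$ exactly when there are $n$ edge-disjoint spanning trees \cite{whiteley}. The corresponding rank condition for hypergraphs is known in coding theory \cite{bgm,agl}. For long bit strings, nonlinear equality tests can beat linear ones \cite{aes}, and a related tensor problem has asymptotic rate equal to the edge connectivity \cite{vc}. These discrete, asymptotic results do not provide continuous scalar encodings on general graphs. Two questions therefore arise: 1) which networks allow a vector to be synchronized by scalar parameters that come to rest; 2) how does the answer change when exponential convergence or time invariance is required?

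This paper studies both questions for every triggering schedule with bounded open-loop phases, assuming that rest states depend continuously on the agreed value. There are three contributions. (1) For strongly connected point-to-point networks, an exact condition is proven over all protocols (Theorem~\ref{th:any}). The largest dimension is the edge connectivity or one less. The main step is a construction of real-analytic parameters for which local consistency is the equality case of a convex inequality. (2) For strongly connected networks with arbitrary channels, the linear rank condition is shown to be exactly the condition for exponential convergence of Lipschitz protocols (Theorem~\ref{th:exp}). Within this class, the extra dimensions gained by nonlinearity must be paid for in speed. (3) For time-invariant $C^1$ protocols with any finite memory, an exact condition for exponential convergence is proven on every network (Theorem~\ref{th:ti}). Results (2) and (3) include the broadcast pattern of \cite{chen}. For that pattern, the analogue of (1) is obtained only up to one scalar per agent.

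\emph{Notations:} $\mathbb{N}$ denotes the nonnegative integers and $\mathbb{N}_{[a,b]}$ those between $a$ and $b$. The $l$-th coordinate of $\theta\in\R^n$ is $\theta^l$. An index set used as a subscript selects entries of a vector or rows of a matrix. $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\infty$ is the maximum norm or its induced norm, and $Q>0$ means that $Q$ is symmetric positive definite. A \emph{split} of a set is a partition into two nonempty parts.

\section{Preliminaries and Problem Statements}
\subsection{Problem Formulation}
Consider agents $i\in\M=\mathbb{N}_{[1,M]}$ with $M\ge2$. Agent $i$ holds a copy $\theta_i\in\R^n$, $n\ge1$, of the free coordinates of the formation, measured as an offset from a known nominal motion. It has two tasks.
\begin{enumerate}
\item Geometric task: follow the reference determined by $\theta_i$, for instance by a local self-triggered predictive controller.
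\item Dynamic task: make $\theta_i(k)$ converge to a value common to all agents.
\end{enumerate}
Our theorems concern the dynamic task. The tracking controller enters through its set $\mathcal{K}_i\subseteq\mathbb{N}$ of triggering instants. An open-loop phase does not exceed the prediction horizon $N$, so we call a schedule \emph{admissible} if each $\mathcal{K}_i$ meets every interval of $N$ consecutive instants. The \emph{full schedule} has $\mathcal{K}_i=\mathbb{N}$ for all $i$.

The network is a finite set $\Ch$ of channels. Channel $c$ carries one parameter $s_c\in\R$. It is written by its owner $o(c)$ and read by an audience $V_c\subseteq\M$ that contains the owner. Put $\Ch_i=\{c:i\in V_c\}$. Two cases are of particular interest.
\begin{itemize}
\item In a \emph{link network}, $|V_c|=2$ for all $c$. Parallel links are allowed.
\item In a \emph{broadcast network}, each agent owns one channel, which all its out-neighbors read.
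\end{itemize}
The network is \emph{strongly connected} if the digraph with arcs $o(c)\to i$, $i\in V_c$, is strongly connected.

A \emph{protocol} gives agent $i$ a finite-dimensional real state $z_i$, consisting of $\theta_i$, the parameters it owns and any further memory. The state evolves as
\begin{equation}\label{eq:prot}
z_i(k+1)=\begin{cases}F_i(k,z_i(k),s_{\Ch_i}(k)),&k\in\mathcal{K}_i,\\ z_i(k),&k\notin\mathcal{K}_i.\end{cases}
\end{equation}
The maps $F_i$ may be designed with knowledge of the network and of $N$, but not of the schedule. They need not be continuous unless this is stated. Write $z=(z_1,\dots,z_M)$.

\begin{definition}\label{def:settle}
A protocol is \emph{settling} if the following hold.
\begin{itemize}
\item[1)] There is a continuous map $z^\star$ on $\R^n$ such that $z^\star(\theta)$ has $\theta_i=\theta$ for all $i$ and is left unchanged by \eqref{eq:prot} at every $k$.
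\item[2)] For every initial state and admissible schedule, $z(k)$ has a limit $z(\infty)$ in which all $\theta_i$ are equal.
\end{itemize}
It is \emph{exponentially settling} if, in addition, $z^\star$ and every $F_i(k,\cdot)$ are locally Lipschitz, and for each $\theta$ there are $\Gamma>0$ and $\rho\in(0,1)$ such that
\begin{equation}\label{eq:exp}
\|z(k)-z(\infty)\|\le\Gamma\rho^k\|z(0)-z^\star(\theta)\|
\end{equation}
for all $k$, all admissible schedules and all $z(0)$ in a neighborhood of $z^\star(\theta)$.
\end{definition}

\begin{remark}
Condition 1) says that any agreed formation can be held without sending new values. Continuity excludes packing a vector into the digits of one number. Since 2) allows arbitrary initial memory, an agent cannot rely on a stored copy of a neighbor's state being correct. This is a real-valued counterpart of silent self-stabilization \cite{dolev}.
\end{remark}

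\subsection{Network Conditions}
For disjoint $A,A'\subseteq\M$, define
\begin{align*}
\delta(A,A')&=\#\{c:V_c\cap A\ne\emptyset,\ V_c\cap A'\ne\emptyset\},\\
\varrho(A)&=\#\{c:V_c\cap A\ne\emptyset,\ o(c)\notin A\}.
\end{align*}
Thus $\delta$ counts channels regardless of direction, and $\varrho$ counts incoming channels.

\begin{definition}\label{def:coh}
A nonempty set $A\subseteq\M$ is \emph{$n$-cohesive} if either
\begin{itemize}
\item[1)] $\delta(A_1,A_2)\ge n+1$ for every split $(A_1,A_2)$ of $A$, or
\item[2)] $A$ has a split into two $n$-cohesive sets with $\delta(A_1,A_2)=n$.
\end{itemize}
Singletons satisfy 1) vacuously.
\end{definition}

The \emph{partition condition} requires
\begin{equation}\label{eq:part}
\sum_{c\in\Ch}(p_c-1)\ge n(p-1)
\end{equation}
for every partition of $\M$ into $p$ nonempty parts, where $p_c$ is the number of parts that meet $V_c$. It is known as weak $n$-partition-connectivity \cite{fkk}. The \emph{inflow condition} requires
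\begin{equation}\label{eq:in}
\sum_{a=1}^p\varrho(A_a)\ge n(p-1)
\end{equation}
for all pairwise disjoint nonempty sets $A_1,\dots,A_p$, whether or not they cover $\M$.

\section{Parameter Interaction Mechanism}
This section first designs the values that the parameters take at rest and then builds a protocol around them.

\begin{definition}\label{def:cert}
Let $h=(h_c)_{c\in\Ch}$ be continuous real functions on a nonempty open set $\Omega\subseteq\R^n$. An assignment $(\theta_i)_{i\in A}$ of points of $\Omega$ is \emph{consistent} if $h_c(\theta_i)=h_c(\theta_j)$ whenever $i,j\in V_c\cap A$. We say that $h$ \emph{certifies} $A$ on $\Omega$ if every consistent assignment is constant.
\end{definition}

The following lemma is the central construction. It applies even when consistency imposes far fewer than $n(M-1)$ equations.

\begin{lemma}\label{lem:nl}
Suppose that one of the following holds.
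\begin{itemize}
\item[a)] The network is a link network, and every split of $\M$ has $\delta\ge n+1$.
\item[b)] The edges of some spanning tree on $\M$ can be assigned to distinct channels whose audiences contain them, and the remaining channels have $\delta\ge n$ on every split of $\M$.
\end{itemize}
Then a real-analytic $h$ certifies $\M$ on $\R^n$.
\end{lemma}
\begin{proof}
Let $\Lambda\in\R^{M\times|\Ch|}$ be the signed incidence matrix of the links in case a). In case b), let it be that of the tree, with zero columns for the other channels. Its rows $\omega_i^T$ are supported on $\Ch_i$ and sum to zero. By connectedness, $\Lambda^T\nu=0$ only for constant vectors $\nu$.

\emph{Step 1: the linear part.} Consider the vector space of data $(Q_1,\dots,Q_M,E)$, where $Q_i\in\R^{|\Ch|\times|\Ch|}$ is symmetric and supported on $\Ch_i\times\Ch_i$, and $E\in\R^{n\times|\Ch|}$ is supported on the columns $\Ch_1$. Put $Q=\sum_iQ_i$. With $\nu_1=0$ fixed, the equations
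\begin{equation}\label{eq:kkt}
\begin{gathered}
Qs+\Lambda^T\nu+E^T\mu=0,\\
\omega_i^Ts=0\ \ (i\ne1),\qquad Es=\theta
\end{gathered}
\end{equation}
form a square linear system in $(s,\nu,\mu)$. When it is nonsingular, write $s=G\theta$. The matrix $G$ is rational in the data. We claim that the data can be chosen so that $Q>0$, the system is nonsingular, and every $G_{\Ch_i}$ has rank $n$.

For $i=1$ the rank condition follows from $EG=I$. Fix $i\ne1$. In case a), Menger's theorem gives link-disjoint simple paths $P_0,\dots,P_n$ from $1$ to $i$, with directions ignored. Let $f_l\in\{0,\pm1\}^{\Ch}$ be the unit flow along $P_l$. In case b), Menger's theorem for hypergraphs gives channel-disjoint paths $P_1,\dots,P_n$ that avoid the tree channels. Each is a sequence of distinct channels, starting in $\Ch_1$ and ending in $\Ch_i$, in which consecutive audiences intersect. Let $f_l$ be the indicator vector of $P_l$, and put $f_0=0$.

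In both cases, choose the data so that
\[
s^TQs=\sum_l\sum_{(c,c')}(f_{l,c}s_c-f_{l,c'}s_{c'})^2+\sum_{c\ \text{on no path}}s_c^2,
\]
where $(c,c')$ runs over consecutive channels of $P_l$. This is possible because each term involves channels read by a single agent. For $l\in\mathbb{N}_{[1,n]}$, set $(Es)_l=f_{l,c}s_c$, where $c$ is the first channel of $P_l$. The kernel of $Q$ is spanned by the $f_l$. Hence $\ker Q\cap\ker\Lambda$ has the basis $f_l-f_0$, $l\in\mathbb{N}_{[1,n]}$, and $E$ maps this basis to the standard basis of $\R^n$.

Let $(s,\nu,\mu)$ solve \eqref{eq:kkt} with $\theta=0$. Then $\Lambda s=0$ and $Es=0$. Multiplying the first equation by $s^T$ gives $s^TQs=0$, and so $s=0$. Multiplying it by $(f_l-f_0)^T$ then gives $\mu=0$, and $\nu=0$ follows. The system is therefore nonsingular. Its solution for general $\theta$ is $s=\sum_{l=1}^n\theta^l(f_l-f_0)$, $\nu=0$, $\mu=0$. The last channel of $P_l$ lies in $\Ch_i$ and carries $\pm\theta^l$, so $G_{\Ch_i}$ has rank $n$.

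Thus the determinant of \eqref{eq:kkt} and all the functions $\det(G_{\Ch_i}^TG_{\Ch_i})$ are nonzero rational functions of the data. They are simultaneously defined and nonzero on a dense set. The data with $Q>0$ form an open set, which is nonempty because $Q=I$ is allowed. This proves the claim, and we fix such data.

\emph{Step 2: the nonlinear correction.} Put
\[
\phi_i(s)=\omega_i^Ts+\tfrac12s^TQ_is,
\]
which depends only on $s_{\Ch_i}$. Again with $\nu_1=0$, consider
\begin{equation}\label{eq:nkkt}
\begin{gathered}
\sum_{i\in\M}(1+\nu_i)\nabla\phi_i(s)+E^T\mu=0,\\
\phi_i(s)=0\ \ (i\ne1),\qquad Es=\theta.
\end{gathered}
\end{equation}
Because $\sum_i\omega_i=0$, the origin solves \eqref{eq:nkkt} for $\theta=0$, and the linearization there is \eqref{eq:kkt}. The analytic implicit function theorem gives a solution $(h(\theta),\nu(\theta),\mu(\theta))$ on an open ball $\Omega$ about $0$. It vanishes at $0$, and $h$ has Jacobian $G$ there. Shrink $\Omega$ so that every $h_{\Ch_i}$ is injective on it and $\sum_i(1+\nu_i(\theta))Q_i>0$ throughout. For $\theta\in\Omega$, the quadratic function
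\[
\mathcal{L}_\theta(s)=\sum_{i\in\M}(1+\nu_i(\theta))\phi_i(s)+\mu(\theta)^TEs
\]
is strictly convex and stationary at $h(\theta)$. Hence $h(\theta)$ is its unique global minimizer.

\emph{Step 3: certification.} Take a consistent assignment in $\Omega$, and let $s_c$ be the common value on channel $c$. Then $s_{\Ch_i}=h_{\Ch_i}(\theta_i)$ for all $i$. For $i\ne1$,
\[
\phi_i(s)=\phi_i(h(\theta_i))=0=\phi_i(h(\theta_1)).
\]
Also $\phi_1(s)=\phi_1(h(\theta_1))$ and $Es=Eh(\theta_1)$, since both depend only on $s_{\Ch_1}$. It follows that $\mathcal{L}_{\theta_1}(s)=\mathcal{L}_{\theta_1}(h(\theta_1))$, and so $s=h(\theta_1)$. Injectivity of $h_{\Ch_i}$ now gives $\theta_i=\theta_1$ for every $i$. Finally, compose $h$ with an analytic diffeomorphism from $\R^n$ onto $\Omega$.
\end{proof}

\begin{remark}
In case a), $s$ can be read as a flow with quadratic losses. Each agent other than $1$ checks its own balance, and agent $1$ checks that the total loss is as small as its boundary values permit. Forcing equality by convexity is an idea used in \cite{aes,vc} and in rigidity theory \cite{connelly}. Here the balance equations carry the losses to agent $1$ on the same scalars that encode $\theta$, which is why only one unit of connectivity is spent.
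\end{remark}

\begin{theorem}\label{th:cert}
If a continuous $h$ certifies $A$ on a nonempty open subset of $\R^n$, then every split of $A$ has $\delta\ge n$, and $A$ is $n$-cohesive. Conversely, in a link network every $n$-cohesive set is certified on $\R^n$ by a real-analytic $h$.
\end{theorem}
\begin{proof}
Both statements are proven by induction on $|A|$ and are trivial for singletons.

Let $h$ certify $A$ on $\Omega$. For a split $(A_1,A_2)$, let $\partial$ be the set of channels whose audiences meet both parts. If $h_\partial(\theta)=h_\partial(\theta')$, then assigning $\theta$ to $A_1$ and $\theta'$ to $A_2$ is consistent, so $\theta=\theta'$. Thus $h_\partial$ is a continuous injection, and invariance of domain gives $|\partial|\ge n$. This first step is the classical message-space argument \cite{mount}.

If no split has $|\partial|=n$, then $A$ is $n$-cohesive. Otherwise fix such a split. By invariance of domain, $h_\partial(\Omega)$ contains a product $\mathcal{B}$ of $n$ nonempty open intervals. Put $\Omega'=h_\partial^{-1}(\mathcal{B})$, and take any consistent assignment on $A_1$ with values in $\Omega'$. Each $c\in\partial$ has a common value $s_c$ on $V_c\cap A_1$, and this value lies in the corresponding interval. Hence $s_\partial\in\mathcal{B}$, so $s_\partial=h_\partial(\theta')$ for some $\theta'\in\Omega$. Assigning $\theta'$ to all of $A_2$ gives a consistent assignment on $A$, which must be constant. Therefore $h$ certifies $A_1$ on $\Omega'$, and by symmetry it certifies $A_2$. Both sets are $n$-cohesive by induction, and so is $A$.

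For the converse, in case 1) of Definition~\ref{def:coh} apply Lemma~\ref{lem:nl}a) to the links inside $A$. In case 2), the certificates of $A_1$ and $A_2$ involve disjoint sets of links. Use both, and let the $n$ links between the parts carry the $n$ coordinates of $\theta$.
\end{proof}

Exponential convergence will use linear parameters. The next lemma is the algebraic network coding argument of Koetter and M\'edard \cite{koetter}, applied over $\R$. See also \cite{llw}.

\begin{lemma}\label{lem:lin}
Let agents $t(c)\in V_c$, $c\in\Ch$, and agents $r_1,\dots,r_n$, not necessarily distinct, satisfy
\begin{equation}\label{eq:root}
\#\{c:V_c\cap A\ne\emptyset,\ t(c)\notin A\}+\#\{l:r_l\in A\}\ge n
\end{equation}
for all nonempty $A\subseteq\M$. Then there are $W\in\R^{|\Ch|\times|\Ch|}$ and $B\in\R^{|\Ch|\times n}$ with $\|W\|_\infty<1/2$ such that
\begin{itemize}
\item[1)] $W_{cc'}=0$ unless $c'\in\Ch_{t(c)}$, and $B_{cl}=0$ unless $r_l=t(c)$;
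\item[2)] with $G=(I-W)^{-1}B$, the map
\begin{equation}\label{eq:dec}
\theta\mapsto\big(G_{\Ch_i}\theta,\ (\theta^l)_{l:r_l=i}\big)
\end{equation}
is injective for every $i$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $i$. Form a flow network on the agents, the channels and a source. It has one unit arc from the source to $r_l$ for each $l$, unit arcs $t(c)\to c$, and arcs $c\to j$ of infinite capacity for $j\in V_c$. Consider a finite cut between the source and $i$, and let $A$ be the set of agents on the side of $i$. The capacity of the cut is at least the left side of \eqref{eq:root}. Hence there are $n$ channel-disjoint simple paths to $i$, one from each $r_l$.

If $r_l\ne i$ and its path uses the channels $c_1,\dots,c_m$, set $B_{c_1l}=1$ and $W_{c_{j+1}c_j}=1$ for $j<m$. Set all other entries to zero. Then $W$ is nilpotent and $(G\theta)_{c_m}=\theta^l$, so \eqref{eq:dec} is injective. For each $i$, the Gram determinant of \eqref{eq:dec} is therefore a nonzero rational function of the entries allowed by 1). All these functions are nonzero at some point of the open set $\|W\|_\infty<1/2$.
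\end{proof}

We now turn a certificate $h$ of $\M$ on $\R^n$ into a protocol for a strongly connected network. Divide time into windows of $N$ instants. In each window, the agents execute prescribed assignments whose right sides involve no variable modified in that window. Repeating such an assignment has no further effect. The state at the end of a window is therefore the same for all admissible schedules.

Suppose that each reader $i$ of channel $c$ has stored $\hat s_{ic}=h_c(\theta_{o(c)})$. The owner can then \emph{send} a number $x$ in two windows. It first writes $s_c\leftarrow h_c(\theta_{o(c)})+x$, and the receiver then stores $s_c-\hat s_{ic}$ in a register reserved for that number. To \emph{flood} a number is to send it along a fixed spanning tree directed away from its origin. Let $\varepsilon$ be the vector of all residuals $h_c(\theta_{o(c)})-h_c(\theta_i)$, $i\in V_c$. It vanishes exactly when all $\theta_i$ agree. Algorithm~\ref{alg} floods only quantities that vanish with $\varepsilon$.

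\begin{algorithm}
\caption{Settling Parameter Interaction (One Cycle)}\label{alg}
\begin{algorithmic}[1]
\Require A certificate $h$ and a gain $\gamma\in(0,1)$.
\State Each owner writes $s_c\leftarrow h_c(\theta_{o(c)})$.
\State Each agent $i$ stores $\hat s_{ic}\leftarrow s_c$ for $c\in\Ch_i$.
\State Flood every residual $\hat s_{ic}-h_c(\theta_i)$, so that all agents know $\varepsilon$ and $\alpha=\gamma\|\varepsilon\|^2/(1+\|\varepsilon\|^2)$.
\State Flood every coordinate of every product $\alpha\theta_j$.
\State Store $\theta_i'\leftarrow(1-\alpha)\theta_i+M^{-1}\sum_j\alpha\theta_j$.
\State Set $\theta_i\leftarrow\theta_i'$ and begin the next cycle.
\end{algorithmic}
\end{algorithm}

If $h$ is linear, then $\varepsilon$ is a linear function of $(\theta_j)_{j\in\M}$ whose kernel is the agreement subspace. Hence there are matrices $L_i$ with $L_i\varepsilon=\theta_i-M^{-1}\sum_j\theta_j$. The \emph{linear variant} of Algorithm~\ref{alg} omits $\alpha$ and Step 4, and uses $\theta_i'\leftarrow\theta_i-\gamma L_i\varepsilon$ in Step 5.

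\begin{lemma}\label{lem:alg}
Let the network be strongly connected, and let $h$ certify $\M$ on $\R^n$. Then Algorithm~\ref{alg} is a settling protocol. It is periodic in $k$, and it is real-analytic if $h$ is. If $h$ is linear, the linear variant is exponentially settling. In both cases every $\theta_i(k)$ tends to $\bar\theta=M^{-1}\sum_j\theta_j(0)$.
\end{lemma}
\begin{proof}
Periodicity and regularity are clear from the assignments. Define $z^\star(\theta)$ by $\theta_i=\theta_i'=\theta$ and $s_c=\hat s_{ic}=h_c(\theta)$, with all flooding registers zero. Every assignment leaves this state unchanged.

In each cycle, every variable other than the $\theta_i$ is written before it is read. Each value written is thus a continuous function of the $\theta_i$ at the start of the cycle, and it equals the corresponding rest value when they agree. It suffices to prove convergence of $\theta_i[\tau]$, the value at the start of cycle $\tau$.

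Step 5 preserves the average, and
\[
\theta_i[\tau]-\bar\theta=\pi_\tau(\theta_i(0)-\bar\theta),\qquad\pi_\tau=\prod_{\sigma<\tau}(1-\alpha[\sigma]).
\]
The sequence $\pi_\tau$ is nonincreasing and has a limit $\pi\ge0$. If $\pi=0$, then $\theta_i[\tau]\to\bar\theta$. If $\pi>0$, then $\alpha[\tau]\to0$, so by continuity the limiting assignment has $\varepsilon=0$. It is therefore constant, and its value is $\bar\theta$.

In the linear variant, $\pi_\tau=(1-\gamma)^\tau$ and all written values are linear in the $\theta_i[\tau]$. Hence $z(k)-z^\star(\bar\theta)$ decays exponentially relative to its initial value, uniformly over admissible schedules. Moreover, $z^\star$ is linear and $\|\bar\theta-\theta\|\le\|z(0)-z^\star(\theta)\|$ for every $\theta$. This gives \eqref{eq:exp}.
\end{proof}

\begin{remark}
Algorithm~\ref{alg} multiplexes while the agents disagree, and its cycle is long. It serves to prove existence. Its reference steps are at most $\gamma\|\theta_i(0)-\bar\theta\|$ and tend to zero. If the tracking error is Lipschitz in $\theta_i$, these steps act on the local controller as a vanishing disturbance, which a small $\gamma$ fits into any positive robustness margin.
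\end{remark}

\section{Feasibility and Stability Analysis}
We first decide when the dynamic task is feasible at all, and then when it can be accomplished exponentially fast.

\begin{theorem}\label{th:any}
Let the network be strongly connected.
\begin{itemize}
\item[1)] If a settling protocol exists, then $\M$ is $n$-cohesive.
\item[2)] For a link network, a settling protocol exists if and only if $\M$ is $n$-cohesive. It can then be chosen real-analytic and periodic, with the initial average as its limit.
\item[3)] Let $\lambda$ be the minimum of $\delta$ over the splits of $\M$ in a broadcast network. If each channel is replaced by $b$ copies, then a settling protocol exists for $n\le(b-1)\lambda$, and none exists for $n>b\lambda$.
\end{itemize}
\end{theorem}
\begin{proof}
Given a settling protocol, let $h_c(\theta)$ be the $s_c$-component of $z^\star(\theta)$. Take a consistent assignment $(\theta_i)$, and start each agent at $z_i^\star(\theta_i)$. On channel $c\in\Ch_i$, agent $i$ reads $h_c(\theta_{o(c)})=h_c(\theta_i)$, exactly as in the rest state $z^\star(\theta_i)$. No agent ever changes its state. By condition 2) of Definition~\ref{def:settle}, the $\theta_i$ are equal. Thus $h$ certifies $\M$ on $\R^n$, and Theorem~\ref{th:cert} gives 1) and the impossibility in 3).

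Sufficiency in 2) follows from Theorem~\ref{th:cert} and Lemma~\ref{lem:alg}. For the existence in 3), choose a spanning tree directed toward agent $1$. Assign to the edge leaving agent $j\ne1$ one of the channels of $j$. The remaining channels have $\delta\ge(b-1)\lambda$ on every split, so Lemma~\ref{lem:nl}b) and Lemma~\ref{lem:alg} apply.
\end{proof}

\begin{remark}
For a link network, the condition can be tested with at most $M-1$ minimum cut computations. Reject a set whose minimum cut is below $n$, accept it if the cut is above $n$, and otherwise test both sides of the cut. The proof of Theorem~\ref{th:cert} shows that any minimum cut may be used.
\end{remark}

The next theorem shows that exponential convergence removes the advantage of nonlinear parameters.

\begin{theorem}\label{th:exp}
A strongly connected network admits an exponentially settling protocol if and only if it satisfies the partition condition \eqref{eq:part}. The protocol can then be chosen linear and periodic, with the initial average as its limit.
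\end{theorem}
\begin{proof}
\emph{Necessity.} By Rademacher's theorem, $z^\star$ is differentiable at some point $\theta$. Let $h_c$ be its parameter components. Suppose that a partition $A_1,\dots,A_p$ violates \eqref{eq:part}. For $v_1,\dots,v_p\in\R^n$ and each $c$, require that $\nabla h_c(\theta)^Tv_a$ be the same for all parts $A_a$ that meet $V_c$. These are $\sum_c(p_c-1)<n(p-1)$ linear equations in $np$ unknowns. The solution space has dimension greater than $n$, so some solution has $v_a\ne v_{a'}$ for some $a,a'$.

Use the full schedule, and start each agent $i$ at $z_i^\star(\theta+\epsilon v)$, where $v$ is the vector of its part and $\epsilon>0$. Its readings differ by $o(\epsilon)$ from those in the rest state $z^\star(\theta+\epsilon v)$. Since the maps $F_i(k,\cdot)$ are locally Lipschitz, induction gives $z(k)=z(0)+o(\epsilon)$ for each fixed $k$. For $i\in A_a$ and $j\in A_{a'}$, inequality \eqref{eq:exp} yields
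\begin{align*}
\epsilon\|v_a-v_{a'}\|-o(\epsilon)&\le\|\theta_i(k)-\theta_j(k)\|\\
&\le2\Gamma\rho^k\|z(0)-z^\star(\theta)\|\le\Gamma'\rho^k\epsilon,
\end{align*}
where $\Gamma'$ is independent of $k$ and of small $\epsilon$. Divide by $\epsilon$, let $\epsilon\to0$, and then let $k\to\infty$. This gives $v_a=v_{a'}$, a contradiction.

\emph{Sufficiency.} We use the following orientation theorem \cite{fkk,frank}, as is done for codes in \cite{agl}. If \eqref{eq:part} holds, then there are an agent $r$ and choices $t(c)\in V_c$ such that, for every nonempty $A\subseteq\M\setminus\{r\}$, at least $n$ channels have $V_c\cap A\ne\emptyset$ and $t(c)\notin A$.

Thus \eqref{eq:root} holds with $r_1=\dots=r_n=r$. Take $G$ from Lemma~\ref{lem:lin}, and put $h(\theta)=G\theta$. For a consistent assignment with common values $s$, the identity $G=WG+B$ and the sparsity of $W$ and $B$ give
\[
s_c=(WG\theta_{t(c)}+B\theta_{t(c)})_c=(Ws+B\theta_r)_c.
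\]
Hence $s=G\theta_r$ and $G_{\Ch_i}(\theta_i-\theta_r)=0$. For $i\ne r$, the matrix $G_{\Ch_i}$ is injective, so $\theta_i=\theta_r$. Therefore $h$ is a linear certificate, and Lemma~\ref{lem:alg} applies.
\end{proof}

The protocols so far use the time index. We finally treat maps $F_i$ that do not depend on $k$. Strong connectivity is not assumed.

\begin{theorem}\label{th:ti}
A network admits an exponentially settling protocol with time-invariant $C^1$ maps $F_i$ if and only if it satisfies the inflow condition \eqref{eq:in}. The protocol can then be chosen linear, with no memory beyond $\theta_i$ and the owned parameters.
\end{theorem}
\begin{proof}
\emph{Necessity.} Let $z^\star$ be differentiable at $\theta$. Let $F$ be the update map of the full schedule, and let $\Phi$ be its Jacobian at $z^\star(\theta)$. By \eqref{eq:exp}, both $\|z(k+1)-z(k)\|$ and $\|\theta_i(k)-\theta_j(k)\|$ are at most $2\Gamma\rho^k\|z(0)-z^\star(\theta)\|$. Linearizing these bounds shows that $\Phi^k$ converges to a matrix $\Pi$, and that all the components $\theta_i$ coincide on
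\[
X=\operatorname{im}\Pi=\ker(\Phi-I).
\]
Since $F\circ z^\star=z^\star$, the space $X$ contains the image of the derivative of $z^\star$ at $\theta$. The $n$ coordinates of the common component therefore span an $n$-dimensional subspace $U$ of the dual space $X^*$.

For a nonempty set $A$, the rows of $\Phi-I$ that belong to $A$ involve only $z_A$ and the $\varrho(A)$ incoming parameters. Restricted to these columns, they form a matrix $R_A$ with $\varrho(A)$ more columns than rows. If its left kernel has dimension $y_A$, then $\dim\ker R_A=y_A+\varrho(A)$.

A left null vector $w$ of $R_A$, padded with zeros outside $A$, satisfies $w^T\Phi=w^T$ and hence $w^T\Pi=w^T$. Any vector with the latter property is determined by its action on $X$. Consequently, these null vectors define a subspace $Y_A\subseteq X^*$ of dimension $y_A$. For disjoint sets $A_a$ the supports are disjoint, so the sum of the $Y_{A_a}$ is direct.

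Selecting $z_A$ and the incoming parameters maps $X$ into $\ker R_A$. Every functional in $Y_A+U$ factors through this map. Thus $\dim(Y_A+U)\le y_A+\varrho(A)$, which means
\[
\dim(Y_A\cap U)\ge n-\varrho(A).
\]
The spaces $Y_{A_a}\cap U$ form a direct sum inside $U$. Hence $\sum_a(n-\varrho(A_a))\le n$, which is \eqref{eq:in}.

\emph{Sufficiency.} We first place $n$ roots by a standard uncrossing argument \cite{frank}. The function
\[
\varrho(A)=\#\{c:V_c\cap A\ne\emptyset\}-\#\{c:o(c)\in A\}
\]
is submodular. Choose a componentwise minimal $m\in\mathbb{N}^M$ such that $\varrho(A)+m(A)\ge n$ for all nonempty $A$, where $m(A)=\sum_{i\in A}m_i$. Call $A$ tight if equality holds. By minimality, each $i$ with $m_i>0$ lies in a tight set. By submodularity, the union of two intersecting tight sets is tight. The maximal tight sets $A_1,\dots,A_p$ are therefore disjoint, and \eqref{eq:in} gives
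\[
m(\M)=\sum_a(n-\varrho(A_a))\le n.
\]
Since $\varrho(\M)=0$, equality holds. List each agent $i$ exactly $m_i$ times to obtain $r_1,\dots,r_n$. Then \eqref{eq:root} holds with $t(c)=o(c)$.

Take $W$, $B$ and $G$ from Lemma~\ref{lem:lin}. Let $D_i$ be a linear left inverse of \eqref{eq:dec} that copies the coordinates $\theta^l$ with $r_l=i$ from its input. At each triggering instant, agent $i$ sets
\begin{align*}
s_c&\leftarrow(Ws+B\theta_i)_c\quad\text{for }o(c)=i,\\
\theta_i&\leftarrow D_i\big(s_{\Ch_i},(\theta_i^l)_{l:r_l=i}\big).
\end{align*}
These updates use only local information. The states with $\theta_i=\theta$ and $s=G\theta$ are rest states.

The vector $\xi=(\theta_{r_l}^l)_{l=1}^n$ never changes. Put $\tilde s=s-G\xi$. Each update replaces $\tilde s_c$ by $(W\tilde s)_c$, so $\|\tilde s\|_\infty$ is nonincreasing and is at least halved in every $N$ steps. Each update also sets $\theta_i-\xi$ to $D_i(\tilde s_{\Ch_i},0)$. Hence $z(k)$ tends to $z^\star(\xi)$ exponentially, uniformly over admissible schedules. As $\|\xi-\theta\|\le\|z(0)-z^\star(\theta)\|$ for every $\theta$, inequality \eqref{eq:exp} follows.
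\end{proof}

\begin{remark}
For $n=1$, condition \eqref{eq:in} forbids two disjoint sets without incoming channels. This is the rooted spanning tree condition. For broadcast on an undirected $n$-vertex-connected graph, $\varrho(A)\ge\min\{n,M-|A|\}$ for every nonempty $A$. Any $n$ distinct roots then satisfy \eqref{eq:root} with $t=o$, and summing \eqref{eq:root} over disjoint sets gives \eqref{eq:in}. On such a graph, one scalar per agent synchronizes $n$ coordinates without a clock.
\end{remark}

\begin{remark}\label{rem:two}
Nonlinearity gains at most a factor of about two. If every split of $\M$ has $\delta\ge n$, then every partition with $p\ge2$ satisfies
\[
\sum_c(p_c-1)\ge\tfrac12\sum_a\delta(A_a,\M\setminus A_a)\ge np/2.
\]
So \eqref{eq:part} holds in dimension $\lfloor n/2\rfloor$. The equation count in the proof of Theorem~\ref{th:exp} also shows that a linear certificate requires \eqref{eq:part}, whatever the rate of convergence.
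\end{remark}

\section{Illustrative Example}
Consider a $\kappa$-regular, $\kappa$-edge-connected graph with $M>\kappa+1$ vertices. Let each edge carry one scalar link in each direction.

Every split of $\M$ has $\delta\ge2\kappa$, so $\M$ is $(2\kappa-1)$-cohesive. It is not $2\kappa$-cohesive. Indeed, each agent has only $2\kappa$ links, so the recursion in Definition~\ref{def:coh} would have to end in singletons. This would require $2\kappa(M-1)$ links, but there are only $\kappa M$. Next, every nonempty proper subset has $\varrho\ge\kappa$, so \eqref{eq:in} holds for $n=\kappa$. The partition into singletons violates \eqref{eq:part} for $n>\kappa$. The largest dimension is therefore $2\kappa-1$ for settling protocols and $\kappa$ for exponentially settling ones. In particular, the factor in Remark~\ref{rem:two} is asymptotically attained.

For $M\ge4$ robots on a ring, these dimensions are $3$ and $2$, and a certificate can be written down. Let $\theta=(x,\psi)$ be the planar pose of the formation, with $x\in\R^2$ and $\psi\in(-\pi,\pi)$. We identify this interval with $\R$. Define the marker points
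\[
q_l(\theta)=x+l\,[\cos\psi,\ \sin\psi]^T,\qquad l\in\mathbb{N}_{[1,M]}.
\]
The two links between robots $l$ and $l+1$ (modulo $M$) carry the two coordinates of $q_l$. In a consistent assignment, robot $l\ge2$ enforces $\|q_l-q_{l-1}\|=1$, and robot $1$ enforces $\|q_M-q_1\|=M-1$. Equality holds in the triangle inequality, so the markers form a straight chain. All headings, and then all positions, must agree. This is a continuous analogue of the cycle construction in \cite{aes}. The ring can thus synchronize a planar pose by Algorithm~\ref{alg}, although no exponentially settling protocol can do so.

Conditions \eqref{eq:part} and \eqref{eq:in} differ as well. Consider broadcast on an undirected star with three leaves, and let $n=2$. Letting the center carry $\theta^1$ and each leaf carry $\theta^2$ gives a linear certificate. By Lemma~\ref{lem:alg}, a periodic protocol settles exponentially. The three leaves, however, have $\sum_a\varrho(A_a)=3<4$, so no time-invariant $C^1$ protocol does.

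\section{Conclusions}
When parameters must come to rest at values that depend continuously on the agreed state, the network limits the dimension that scalar interaction can synchronize. This limit was determined exactly for strongly connected link networks, where nonlinear parameters come within one of the edge connectivity. For arbitrary channels, exact limits under exponential convergence were found for Lipschitz protocols on strongly connected networks and for time-invariant $C^1$ protocols on all networks. It remains open whether $n$-cohesiveness is sufficient for broadcast networks. The constructions also assume exact messages and use generic coefficients, and their sensitivity to noise has not been bounded.

\end{document}
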